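# Near-quadratic lower bounds for approximately covering uncrossable families in distributed networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Nutov and Sadeh gave a distributed 2-approximation for covering an uncrossable set-family by edges. It uses $O(nD)$ rounds and $O(n^2\log D)$ messages in a network with $n$ nodes and diameter $D$. We show that no fixed ratio below $3/2$ is possible at this price, and that below $4/3$ one may as well send the whole graph to one node. The bounds hold for randomized algorithms, unit costs, and a family known in advance; the message bounds assume polynomially many rounds.

(i) Any fixed ratio below $4/3$ needs $\Omega(n^2/\log n)$ rounds, already for $D=4$, and $\Omega(Dn^2/\log n)$ messages.

(ii) Any fixed ratio below $3/2$ needs $\Omega(n^{4/3})$ rounds and $\Omega(Dn^{4/3})$ messages.

(iii) For Steiner Forest with pre-existing links that carry no messages, ratios below $5/4$ need $\Omega(n^2/\log n)$ rounds, and ratios below $4/3$ need $\Omega(n^{3/2})$ rounds. For ordinary Steiner Forest, analogous bounds hold for multi-pass streaming and for algorithms that communicate only by global aggregation.

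We also give algorithms with $O(n\log^2 n)$ rounds and unbounded local computation. They show that $3/2$ in (ii) and $4/3$ in (iii) are the exact thresholds for unit-cost instances without Steiner nodes whose family, after contracting its minimal members, is proper or a Steiner Forest family, respectively.

## 1 Introduction

### 1.1 Problems considered and results

A distributed algorithm is charged for communication and not for local computation, so NP-hardness does not limit its approximation ratio. A node that learns the entire input can output an optimal solution. Nutov and Sadeh [15] showed that for a wide class of network design problems, ratio 2 is much cheaper than this. We ask how much of the saving survives when a better ratio is required.

We use the synchronous CONGEST model. The connected input graph $G=(V,E)$ is also the network. Each node knows its incident edges, and in each round it may send $O(\log n)$ bits over each of them. At the end, every solution edge must be known to one of its endnodes. A randomized *$\rho$-approximation algorithm* outputs a feasible solution of cost at most $\rho\cdot\mathsf{opt}$ with probability at least $2/3$.

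**Definition 1.1** Let $\mathcal F\subseteq 2^V$ be closed under complement, with $\emptyset\notin\mathcal F$. Sets outside $\mathcal F$ are *safe*, and the inclusion-minimal members of $\mathcal F$ are its *cores*.

- $\mathcal F$ is *uncrossable* if for all $X,Y\in\mathcal F$ it contains both $X\cap Y$ and $X\cup Y$, or both $X-Y$ and $Y-X$.
- $\mathcal F$ is *proper* if any union of disjoint safe sets is safe.
- $\mathcal F$ is a *Steiner Forest family* if the safe sets are the unions of parts of some partition of $V$.

Steiner Forest families are proper, and proper families are uncrossable. To see the latter, note that in a proper family the difference of two nested safe sets is safe. Hence if one of $X\cap Y,X\cup Y$ and one of $X-Y,Y-X$ are safe, then $X$ or $Y$ is safe.

**Set-Family Edge-Cover**
*Instance:* A graph $G=(V,E)$ with edge costs, and an uncrossable family $\mathcal F$ on $V$.
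*Objective:* Find a cheapest *cover*, that is, a set $I\subseteq E$ with an edge leaving every member of $\mathcal F$.

Steiner Forest is the case of a Steiner Forest family. As in [15], the family is common knowledge and the graph is not.

**Assumption 1:**
Given $I\subseteq E$, any node can compute the cores of the subfamily that $I$ leaves uncovered.

**Definition 1.2** An instance is *simple* if all costs are 1 and the cores partition $V$ (there are no Steiner nodes). By uncrossability, every member of $\mathcal F$ is then a union of cores. Contracting the cores gives a graph $G^\circ$, taken without loops or parallel edges, and a family $\mathcal F^\circ$ that contains all singletons. The instance has *proper type* if $\mathcal F^\circ$ is proper. It has *Steiner Forest type* if $\mathcal F^\circ$ is a Steiner Forest family whose partition is known to the nodes.

A core need not be connected in $G$. One may think of its nodes as joined by links that already belong to the solution but carry no messages. Our main result uses this feature of the general problem in an essential way.

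**Theorem 1.1** *Fix $\rho\ge1$, let $n$ be large, and let $D$ be even with $4\le D\le n/3$. On simple instances with $n$ nodes and diameter $D$, every $\rho$-approximation algorithm needs $\Omega(f(n))$ rounds, where:*

*(i) for proper type, $f(n)=n^2/\log n$ if $\rho<4/3$, and $f(n)=n^{4/3}$ if $\rho<3/2$;*

*(ii) for Steiner Forest type, $f(n)=n^2/\log n$ if $\rho<5/4$, and $f(n)=n^{3/2}$ if $\rho<4/3$.*

*If the algorithm runs in polynomially many rounds, it sends $\Omega(Df(n))$ messages in expectation on some instance. All this holds with shared randomness and with a fixed family $\mathcal F$ known to all nodes.*

Sending the adjacency matrix to one node solves any unit-cost instance exactly, with $O(n^2/\log n)$ rounds and $O(n^2+Dn^2/\log n)$ messages. So for $\rho<4/3$ this trivial algorithm has optimal round complexity up to a constant factor. For $D\ge\log n$ it also has optimal message complexity among polynomial-round algorithms. For $D=\Theta(n)$ the message bound is $\Omega(n^3/\log n)$.

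Theorem 1.1 makes no claim about ordinary Steiner Forest in unrestricted CONGEST. Its proof does limit the paradigm of [15] on that problem. In a *global operation*, each node supplies an $O(\log n)$-bit number and all nodes learn the minimum or the sum; a broadcast is a special case. The algorithm of [15] is organized as $O(n)$ global minimum computations and broadcasts.

**Theorem 1.2** *Fix $\rho\ge 1$, and let $f$ be as in Theorem 1.1(ii). The following hold for $\rho$-approximation of ordinary Steiner Forest with a known partition.*

*(i) An algorithm that communicates only by global operations needs $\Omega(f(n))$ of them, even for costs in $\{0,1\}$.*

*(ii) A streaming algorithm with $P$ passes over the edges and $S$ bits of memory has $PS=\Omega(f(n)\log n)$, even for unit costs and parts of size 2.*

The same bounds follow for Steiner Network and $\{0,1,2\}$-SND, which contain Steiner Forest. Next we show that on simple instances of the two types, the superlinear bounds stop at the right ratios.

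**Theorem 1.3** *Fix $\varepsilon>0$. Under Assumption 1 and with unbounded local computation, simple instances admit a randomized algorithm that uses $O(n\log^2n)$ rounds and $O(n^2\log^2n)$ messages. With high probability its ratio is at most $5/3+\varepsilon$ in general, $3/2+\varepsilon$ for proper type, and $4/3+\varepsilon$ for Steiner Forest type.*

So for proper type, the exponent of the round complexity jumps at ratio $3/2$, from at most 1 to at least $4/3$. For Steiner Forest type it jumps at ratio $4/3$, from at most 1 to at least $3/2$. For arbitrary costs and families, the best ratio achievable within the budget of [15] lies between $3/2$ and $2$; we do not determine it.

Sections 2, 3 and 4 contain the proofs of the three theorems. Table 1 collects the CONGEST bounds.

| Instances | Ratio | Rounds | Messages |
|---|---|---|---|
| All [15] | $2$ | $O(nD)$ | $O(n^2\log D)$ |
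| Simple | $5/3+\varepsilon$ | $O(n\log^2n)$ | $O(n^2\log^2n)$ |
| Simple, proper type | $3/2+\varepsilon$ | $O(n\log^2n)$ | $O(n^2\log^2n)$ |
| | $3/2-\varepsilon$ | $\Omega(n^{4/3})$ | $\Omega(Dn^{4/3})$ |
| | $4/3-\varepsilon$ | $\Theta(n^2/\log n)$ | $\Omega(Dn^2/\log n)$ |
| Simple, Steiner Forest type | $4/3+\varepsilon$ | $O(n\log^2n)$ | $O(n^2\log^2n)$ |
| | $4/3-\varepsilon$ | $\Omega(n^{3/2})$ | $\Omega(Dn^{3/2})$ |
| | $5/4-\varepsilon$ | $\Theta(n^2/\log n)$ | $\Omega(Dn^2/\log n)$ |

Table 1: Bounds for fixed $\varepsilon>0$. The message lower bounds assume polynomially many rounds.

### 1.2 Related work

The centralized ratio 2 is due to Goemans and Williamson [10] for proper families and to Williamson et al. [17] for uncrossable ones. For Steiner Forest it was recently improved in [1], and then to 1.994 in [11].

Lenzen and Patt-Shamir [14] gave a distributed $(2+\varepsilon)$-approximation for Steiner Forest. Coupette, Montaseri and Lenzen [7] obtained this ratio in $\tilde O(\sqrt n+D+p)$ rounds for $p$ parts, within a framework for proper families. They also obtained it with polylogarithmically many passes and $\tilde O(n)$ space.

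The synchronous round lower bounds in [15, 14, 7] are at most linear in $n$. The message lower bound of [15] is $\Omega(n^2/\log n)$, and it relies on the nodes not knowing the partition. These bounds do not distinguish between constant ratios. Streaming network design is studied in [12, 6], mainly for one pass.

Near-quadratic round lower bounds are known for several exact optimization problems [5], including exact Steiner tree [3]. The approximation lower bounds for Steiner problems in [3] concern the directed and node-weighted versions and are at most near-linear. Efron, Grossman and Khoury [9] used multi-party disjointness to prove near-quadratic bounds for approximate independent set. Dufoulon et al. [8] proved $\tilde\Omega(n^3)$ message bounds for exact vertex cover, dominating set and independent set. They also showed that for those problems $\tilde O(n^2)$ messages suffice for a $(1\pm\varepsilon)$-approximation. In Theorem 1.1 the near-cubic bound survives a constant-factor approximation.

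We borrow three techniques. Stretching a cut to turn a communication bound into a message bound is from [8]. Lemma 2.2 adapts the information complexity argument of Bar-Yossef et al. [4]; Klauck [13] proved related two-party bounds for finding many common elements. Lemma 4.1 is a version of Assadi's matching algorithm [2].

## 2 Proof of Theorem 1.1

We hide a nearly perfect packing of short safe paths among many useless edges. The edges of each path are held by different players. The useless edges form no small connected safe set, so any cheap cover reveals many of the hidden paths.

### 2.1 The contracted instance

Let $t=2$ for part (i) and $t=3$ for part (ii). For $i,j\in[m]$ define
$$A_i=\{u_i\}\ \text{ if } t=2,\qquad A_i=\{u_i,v_i\}\ \text{ if } t=3,\qquad B_j=\{x_j,y_j\}.$$
These sets partition a set $V^\circ$ of $(t+1)m$ nodes. We define $\mathcal F^\circ$ through its safe sets.

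- For $t=3$, a set is safe if it is a union of sets $A_i$ and $B_j$.
- For $t=2$, a set is safe if it is a union of equally many sets $A_i$ and sets $B_j$.

Both families are proper and contain all singletons. For $t=3$ we have a Steiner Forest family.

A *cell* is a pair $e=(i,j)$. Its $t$ edges are $e^1=x_ju_i$, $e^2=u_iy_j$ and, if $t=3$, $e^3=y_jv_i$. They form a path on the safe set $A_i\cup B_j$. The cell is *inside* a set $S$ if $A_i\cup B_j\subseteq S$.

We view a set $\Gamma$ of cells as a bipartite graph with $m$ nodes on each side. Call $\Gamma$ an *$(s,d)$-base* if:

- it has maximum degree at most $d$ and has $(1-o(1))md$ cells;
- every safe set $S$ with $0<|S|<s$ has at most $|S|-2$ cells of $\Gamma$ inside it.

**Lemma 2.1** *The set of all cells is a $(9,m)$-base for $t=2$ and a $(16,m)$-base for $t=3$. For every fixed $s\ge2$ and all large $m$, there is an $(s,d)$-base with $d=\Theta(m^{1-2/(t+1)+\gamma})$, where $\gamma=1/(3s)$.*

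**Proof:** For $t=2$, a safe set of size $3a$ has $a^2$ cells inside it, and $a^2\le3a-2$ for $a=1,2$. For $t=3$, a safe set of size $2a$ has at most $\lfloor a^2/4\rfloor$ cells inside it, and $\lfloor a^2/4\rfloor\le2a-2$ for $1\le a\le7$.

For the second statement we use the deletion method. Take each cell independently with probability $q=m^{-2/(t+1)+\gamma}$. By the Chernoff bound, with probability $1-o(1)$ all degrees are $(1\pm o(1))qm$.

For both values of $t$, a safe set of size $\sigma$ is a union of exactly $2\sigma/(t+1)$ of the sets $A_i,B_j$. So for $0<\sigma<s$, the expected number of safe sets of size $\sigma$ with at least $\sigma-1$ chosen cells inside is
$$O\big(m^{2\sigma/(t+1)}q^{\sigma-1}\big)=O\big(m^{2/(t+1)+\gamma(\sigma-1)}\big)=O(m).$$
Fix an outcome with the stated degrees and $O(m)$ such sets, and delete all cells inside these sets. This removes $O(m)=o(qm^2)$ cells. □

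Fix an $(s,d)$-base $\Gamma$ from Lemma 2.1, and note that $d\ge m^{1/3}$. There are $t$ players who communicate on a blackboard, and each *holds* a subset of $\Gamma$. The graph $G^\circ$ consists of a star from $u_1$ to all other nodes, together with the edge $e^k$ for every player $k$ and every cell $e$ that he holds. A cell is *full* if all players hold it.

For $p\le1/2$, the input distribution $\mu_p$ treats the cells of $\Gamma$ independently. With probability $p$ we set $W_e=*$ and make $e$ full. Otherwise $W_e$ is a uniformly random player. That player holds $e$ with probability $1/2$, and no other player holds it. Thus a cell held by two players is full.

### 2.2 Finding full cells

**Lemma 2.2** *Suppose that the transcript $\Pi$ of a deterministic protocol determines a set $\Lambda$ of cells, and that on every input all cells of $\Lambda$ are full. Then under $\mu_p$ the entropy of $\Pi$ is at least $\mathbb E|\Lambda|/(4t^2p)$.*

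**Proof:** We use the Hellinger distance $h$, the metric given by $h^2(P,Q)=1-\sum_\omega\sqrt{P(\omega)Q(\omega)}$. If a uniform bit decides whether a sample is drawn from $P$ or from $Q$, then the mutual information between the bit and the sample is at least $h^2(P,Q)$ [4, Lemma 6.2].

Let $X_e\subseteq[t]$ be the set of players holding $e$, and let $W_{-e}=(W_{e'})_{e'\ne e}$. Fix $e$. For $J\subseteq[t]$, let $P^e_J$ be the distribution of $(W_{-e},\Pi)$ when $X_e$ is set to $J$ and the other cells follow $\mu_p$.

Given $W_{-e}=w$, the players' inputs on the other cells are independent. The inputs that produce a given transcript form a product set. Hence there are functions $\phi_k$ with
$$P^e_J(w,\pi)=\Pr[W_{-e}=w]\prod_{k=1}^t\phi_k(\mathbf 1_{k\in J},w,\pi).$$
For disjoint $J,J'$ this gives $P^e_\emptyset P^e_{J\cup J'}=P^e_JP^e_{J'}$ pointwise, so
$$h(P^e_\emptyset,P^e_{J\cup J'})=h(P^e_J,P^e_{J'})\le h(P^e_\emptyset,P^e_J)+h(P^e_\emptyset,P^e_{J'}).$$
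By induction and Cauchy–Schwarz,
$$h^2(P^e_\emptyset,P^e_{[t]})\le t\sum_{k}h^2(P^e_\emptyset,P^e_{\{k\}}).\tag{1}$$

Let $q_e=\Pr[e\in\Lambda\mid e\text{ is full}]$, so that $\mathbb E|\Lambda|=p\sum_eq_e$. Under $P^e_\emptyset$ we never have $e\in\Lambda$. Cauchy–Schwarz therefore gives
$$h^2(P^e_\emptyset,P^e_{[t]})\ge1-\sqrt{1-q_e}\ge q_e/2.\tag{2}$$

The variables $X_e$ are independent given $W$. Given $W_e=k$, the variable $X_e$ is uniform on $\{\emptyset,\{k\}\}$ and independent of $W_{-e}$. So the entropy of $\Pi$ is at least
$$\mathrm I(X;\Pi\mid W)\ \ge\ \sum_e\mathrm I(X_e;\Pi\mid W)\ \ge\ \frac{1-p}{t}\sum_e\sum_kh^2(P^e_\emptyset,P^e_{\{k\}})\ \ge\ \frac1{4t^2}\sum_eq_e ,$$
where the last step uses (1), (2) and $p\le 1/2$. □

**Lemma 2.3** *Fix $0<\eta<1$, and let $\lambda=16/\eta^2$ and $p=\lambda/d$. Let $\nu$ be the size of a maximum matching of full cells. For large $m$, under $\mu_p$ we have $\nu\ge(1-6\eta)m$ with probability at least $5/6$.*

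**Proof:** For a full cell $e$, let $\Delta_e$ be the larger of the degrees of its two ends in the graph of full cells. The weights $1/\Delta_e$ form a fractional matching in a bipartite graph, so $\nu\ge\sum_{e\text{ full}}1/\Delta_e$.

Given that $e$ is full, the two degrees are $1+Y$ and $1+Y'$, where $Y,Y'$ are binomial with mean and variance at most $\lambda$. Since $\max(Y,Y')\le\lambda+|Y-\mathbb EY|+|Y'-\mathbb EY'|$, the conditional expectation of $\Delta_e$ is at most $(1+\sqrt\lambda)^2$. By Jensen's inequality,
$$\mathbb E\nu\ge\frac{p|\Gamma|}{(1+\sqrt\lambda)^2}\ge(1-o(1))\Big(1-\frac2{\sqrt\lambda}\Big)m\ge(1-\eta)m.$$
Now apply Markov's inequality to $m-\nu\ge0$. □

**Lemma 2.4** *Fix $1\le\rho<\rho^*=\frac{t+1}{t}\left(1-\frac1s\right)$. Consider a public-coin protocol after which each player outputs a set of edges. Suppose that on every input, with probability at least $2/3$, the union $I$ of these sets is a cover of $\mathcal F^\circ$ in $G^\circ$ with $|I|\le\rho\cdot\mathsf{opt}$. Then there is $p=\Theta(1/d)$, independent of the protocol, such that under $\mu_p$ every prefix-free encoding of the transcript has expected length $\Omega(md)$.*

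**Proof:** Let $\varepsilon=\rho^*-\rho$ and $\eta=\varepsilon/9$, and take $p$ from Lemma 2.3.

Given a maximum matching of full cells, buy the path of each of its cells $(i,j)$ with $i\ne1$, and join all remaining nodes to $u_1$. This forest has at least $\nu$ components. All of them are safe, so it is a cover, and $\mathsf{opt}\le(t+1)m-\nu$. Hence with probability at least $2/3-1/6=1/2$, the output $I$ is a cover with $|I|\le\rho(t+6\eta)m\le6m$.

Suppose that this happens. The graph $(V^\circ,I)$ has at least $(t+1)m-|I|$ components, and at most $(t+1)m/s$ of them have $s$ or more nodes. As $\rho<3/2$, the number of components with fewer than $s$ nodes is at least
$$t\rho^*m-\rho(t+6\eta)m\ge(2\varepsilon-9\eta)m=\varepsilon m.$$

Let $K$ be such a component with $u_1\notin K$. It is safe, since no edge of $I$ leaves it. It spans at least $|K|-1$ edges of $I$, each of the form $e^k$ for a cell $e\in\Gamma$ inside $K$. There are at most $|K|-2$ such cells. So one of them contributes two edges, and is therefore full. Different components give different cells. Thus $I$ contains edges of at least $\varepsilon m-1$ full cells.

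Extend the protocol as follows. Each player writes down his output, truncated to $6m$ edges. For every cell with a written edge, each player then says whether he holds it. Let $\Lambda$ be the set of cells confirmed by everyone. The extension costs $O(m\log m)$ bits, $\Lambda$ contains only full cells on every input, and $\mathbb E|\Lambda|\ge(\varepsilon m-1)/2$.

Apply Lemma 2.2 for each value of the public coins and average. The expected length of a prefix-free code is at least the entropy, so the expected length for the original transcript is at least
$$\frac{\varepsilon m-1}{8t^2p}-O(m\log m)=\Omega(md).\qquad\square$$

### 2.3 The network

Let $m=\lfloor n/24\rfloor$ and $\ell=D/2-1\ge1$. The network $G$ has unit costs and is built as follows.

1. Take a node $o$ and $t$ paths of length $\ell$ starting at $o$, called *legs*. Let $z_k$ be the other end of leg $k$.
2. For each player $k$, take a separate copy of $V^\circ$ and join all its nodes to $z_k$. For each cell $e$ held by player $k$, put the edge $e^k$ into this copy.
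3. So far at most $3\ell+1+12m\le n$ nodes are used. Attach leaves to $z_1$ until there are $n$ nodes.

The diameter is $2\ell+2=D$.

The *block* of $v\in V^\circ$ consists of its $t$ copies. The block of $u_1$ also contains all nodes from Steps 1 and 3. Let $\mathcal F$ consist of the unions of blocks that correspond to members of $\mathcal F^\circ$. This family is uncrossable, it does not depend on the players' inputs, and its cores are the blocks. Contracting them gives exactly $G^\circ$ and $\mathcal F^\circ$. So the instance is simple and has the required type.

Consider a $\rho$-approximation algorithm with $\rho<\rho^*$ that runs in $T$ rounds. Fix $a\in[\ell]$ and cut the $a$-th edge of every leg. Player $k$ simulates the nodes beyond the cut on leg $k$. The part containing $o$ has no input, so every player simulates it. In each round, the players write down the messages sent towards $o$ over the cut edges, or report that there are none. This is a protocol as in Lemma 2.4.

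Its transcript can be encoded in $O(T\log n)$ bits. Hence $T=\Omega(md/\log n)$.

Let $M_a$ be the number of messages that cross the cut. The transcript can also be encoded by listing each written message with its round and its leg. If $T$ is polynomial in $n$, this takes $O((M_a+1)\log n)$ bits. Hence $\mathbb EM_a=\Omega(md/\log n)$. The $\ell$ cuts are edge-disjoint and the input distribution is the same for all of them. So the expected total number of messages is $\Omega(Dmd/\log n)$.

It remains to choose the base from Lemma 2.1.

- The set of all cells has $md=\Theta(n^2)$. It gives $\rho^*=\frac32\cdot\frac89=\frac43$ for $t=2$, and $\rho^*=\frac43\cdot\frac{15}{16}=\frac54$ for $t=3$.
- For any $\rho<(t+1)/t$, choose $s$ with $\rho<\rho^*$ and use the random base. Then $md/\log n=\Omega(n^{2-2/(t+1)})$, since $m^\gamma$ absorbs the logarithm. The exponent is $4/3$ for $t=2$ and $3/2$ for $t=3$.

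This proves Theorem 1.1.

## 3 Proof of Theorem 1.2

Take $t=3$ and choose the base as above, so that $md=\Omega(f(n)\log n)$.

For (i), take the network of Section 2.3 with $D=4$, and turn every block into a clique of zero-cost edges. For each set $A_i$ or $B_j$, let the union of its two blocks be a part. This is an ordinary Steiner Forest instance. A solution of cost $c$ contracts to a cover of $\mathcal F^\circ$ with at most $c$ edges. Conversely, a cover of $\mathcal F^\circ$ with $c$ edges, together with all zero-cost edges, gives a solution of cost $c$.

The new edges do not depend on the input, so the initial knowledge of each node still depends on at most one player. Assign each node to such a player. To simulate a global operation, each player writes the minimum or sum over his nodes, using $O(\log n)$ bits. By Lemma 2.4, $\Omega(md/\log n)$ operations are needed.

For (ii), use $G^\circ$ itself, with $n=4m$. The stream lists the star and then the remaining edges of players 1, 2 and 3. The players simulate a pass by writing the memory state three times. By Lemma 2.4, $PS=\Omega(md)$.

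This proves Theorem 1.2.

## 4 Proof of Theorem 1.3

We work in $G^\circ$, and store each of its edges as a representative edge of $G$. Let $N$ be the number of nodes of $G^\circ$. Assume $\varepsilon\le1$ and let $\delta=\varepsilon/17$.

Whether an edge set is a cover depends only on its components, and merging components preserves feasibility. So a cover with $c$ components contains a cover with $N-c$ edges. Fix an optimal cover $I^*$. It is a forest, say with $c^*$ components. Each component is safe and hence has at least two nodes. Thus
$$\mathsf{opt}=N-c^*\ge N/2.$$

### 4.1 The algorithm

A root node collects a sparse subgraph $H$ and solves the problem on it. If $N\le1/\delta$, it collects all of $G^\circ$. Otherwise it proceeds as follows.

1. Choose a uniformly random set $Z$ of $\lceil\delta N\rceil\le2\delta N$ *hubs*. A node is *near* if it is a hub or adjacent to one, and *far* otherwise. For each near non-hub, put into $H$ one *star edge* joining it to a hub.
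2. Extend the star edges to a spanning forest of the subgraph induced by the near nodes. Put the added edges, called *connectors*, into $H$. There are fewer than $|Z|$ of them.
3. Put into $H$ all edges with a far endnode. For Steiner Forest type, also put in all edges that lie within a part of size at most 3.
4. A *region* is a component of the subgraph induced by the far nodes. Let $Q$ be the multigraph whose nodes are the near nodes and the unsafe regions. Its edges are the edges from unsafe regions to near nodes, and the edges $uv$ with $u,v$ near and $\{u,v\}$ safe, called *pairs*. Let $\nu(Q)$ be its maximum matching size. Put into $H$ a matching $M$ of $Q$ with $|M|\ge\nu(Q)-\delta N$.
5. Find a minimum cover contained in $H$ by exhaustive search, and announce it.

We now describe the implementation. Neighbors exchange identifiers, and a BFS tree is built with $O(n)$ rounds and $O(n^2)$ messages [15]. We use two standard pipelining routines on this tree [16]. The root can announce $b$ words. Also, if edges carry keys and there are $b$ distinct keys, the root can collect one edge per key. Each routine takes $O(b+D)$ rounds and $O(n(b+1))$ messages.

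Step 1 uses the cores as keys. Step 2 takes $O(\log n)$ Borůvka phases, with the current trees as keys. A node of degree $b$ is far with probability at most $(1-\delta)^b$. So with high probability all far nodes have degree $O(\log n)$, and Step 3 collects $O(n\log n)$ edges, keyed by pairs of cores.

The root then knows the regions and announces them, together with which are safe. Assumption 1 suffices for the safety tests: a connected set $S$ lies in $\mathcal F^\circ$ exactly when it is a core of the subfamily left uncovered by a spanning tree of $S$. It also lets the root test feasibility in Step 5. Only the matching remains. For completeness we prove the version of [2] that we need.

**Lemma 4.1** *With high probability, $M$ can be found using $O(n\log^2n)$ rounds and $O(n^2\log^2n)$ messages.*

**Proof:** Give weight 1 to each edge of $G$ that represents an edge of $Q$. Repeat the following $\tau=\lceil6\ln n/\delta\rceil$ times.

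The root draws $\lceil3n\ln(n+1)/\delta\rceil$ edges independently, with probabilities proportional to the weights. It computes a maximum matching of the sample, say of size $\nu'$. By the Tutte–Berge formula, there is a node set $U$ and a partition $\mathcal P$ of the other nodes of $Q$ such that no sampled edge joins two different parts, and
$$\nu'=|U|+\sum_{P\in\mathcal P}\lfloor|P|/2\rfloor.$$
The root announces $(U,\mathcal P)$, and every edge joining two different parts doubles its weight. At the end, let $M$ be the largest matching found.

There are at most $(n+1)^n$ choices of $(U,\mathcal P)$. By a union bound, with high probability the edges doubled in each iteration carry at most a $\delta$ fraction of the weight. The final total weight is then at most $n^2e^{\delta\tau}$.

Suppose that $\nu'<\nu(Q)-\delta N$ in every iteration. Fix a maximum matching of $Q$; it has at most $N/2$ edges. In each iteration at most $\nu'$ of them are not doubled, so more than $\delta N$ are. Hence some edge ends with weight at least $4^{\delta\tau}>n^2e^{\delta\tau}$, a contradiction.

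All weights have $O(\log n)$ bits. To sample, compute prefix sums of the weights along the BFS tree, let the root announce random positions, and collect the edges at these positions. An iteration takes $O(n\log n)$ rounds and $O(n^2\log n)$ messages. □

### 4.2 The approximation ratio

We exhibit two covers in $H$. The first keeps the components of $I^*$ that the root has seen, and the second keeps pairs of $M$. Let $\kappa$ be the number of components of $I^*$ all of whose edges are in $H$. Let $r$ be the number of unsafe regions.

**Lemma 4.2** *$H$ contains a cover with $c_1\ge\kappa-3|Z|$ components.*

**Proof:** Every edge of $I^*-H$ has two near endnodes. Take $I^*\cap H$ and all connectors. Add the star edges of the non-hub endnodes of connectors and of edges in $I^*-H$.

Any two hubs in the same tree of Step 2 are now connected. Hence so are the two ends of every edge in $I^*-H$, and we have a cover. A component counted by $\kappa$ is still a component unless it contains a hub or an endnode of a connector. There are at most $3|Z|$ such nodes. □

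**Lemma 4.3** *For some $g\ge|M|-r-5|Z|$, the graph $H$ contains a cover with at least $g/2$ components. For proper type it contains one with at least $g$ components.*

**Proof:** The graph $H$ is connected, since the ends of any missing edge are joined by the forest of Step 2. Contract every region. Now every node is within distance 2 of a hub. So whenever the hubs are split into two nonempty sets, a path of length at most 5 joins the two sets. Hence there is a connected set $C$ of at most $5|Z|$ near nodes and regions that contains all hubs.

Assign to every unsafe region an adjacent near node, namely its mate in $M$ if it has one. Discard the pairs of $M$ that contain an assigned node or a node of $C$. If $M$ matches $a$ regions, then it has $|M|-a$ pairs, and at most $r-a+5|Z|$ are discarded. So $g\ge|M|-r-5|Z|$ pairs remain.

Call these $g$ pairs and the $w$ safe regions outside $C$ the *pieces*. They are disjoint, safe, and connected in $H$. The remaining nodes form the *body*. The body is connected in $H$: it contains $C$, each of its near nodes is a hub or adjacent to one, and each unsafe region is adjacent to its assigned node, which is in the body.

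For proper type, all unions of pieces and their complements are safe. So spanning trees of the body and of the pieces form a cover with at least $g$ components.

In general, call a minimal member of $\mathcal F^\circ$ among the unions of pieces a *circuit*. Each circuit contains at least two pieces. Distinct circuits $X,Y$ are disjoint, since otherwise $X\cap Y$ or $X-Y$ would contradict the minimality of $X$.

From each circuit that contains a pair, move one pair to the body. From each other circuit, move one region to the body; choose a near neighbor of this region, and if it lies in a pair that is a piece, move that pair too. The body stays connected.

Let $\alpha$ and $\beta$ be the numbers of circuits of the two kinds. Then $2\alpha+2\beta\le g+w$ and $2\beta\le w$. So the number of remaining pieces is at least
$$g+w-\alpha-2\beta\ge g/2.$$
Every circuit has lost a piece, so no union of remaining pieces is in $\mathcal F^\circ$. By symmetry, neither is the complement of such a union. Hence spanning trees of the body and of the remaining pieces form a cover. □

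**Lemma 4.4** *$\kappa+\nu(Q)-r\ge3c^*-N$.*

**Proof:** Call an edge *near* if both its ends are near. For each unsafe region, choose an edge of $I^*$ leaving it. The chosen edges are distinct, and each has exactly one near end. Let $r_K$ be the number of chosen edges in a component $K$ of $I^*$. Let $b$ be the number of components that consist of a single near edge.

These $b$ edges are pairs. Together with one chosen edge from every $K$ with $r_K\ge1$, they form a matching of $Q$. Therefore
$$\kappa+\nu(Q)-r\ \ge\ \kappa+b-\sum_K\max\{r_K-1,0\}.$$
Each component $K$ contributes at least $3-|K|$ to the right-hand side:

- If $K$ has no near edge, then it is counted by $\kappa$. Since $r_K\le|K|-1$ and $|K|\ge2$, it contributes at least $1-(|K|-2)$.
- If $K$ is a single near edge, it contributes at least 1.
- Otherwise $|K|\ge3$ and $r_K\le|K|-2$, so it contributes at least $-(|K|-3)$.

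Summing over the components gives $3c^*-N$. □

Let $I$ be the output. By Lemmas 4.2–4.4,
$$c_1+g\ \ge\ 3c^*-N-8|Z|-\delta N\ \ge\ 3c^*-N-\varepsilon N.$$
Recall that $\mathsf{opt}=N-c^*$ and $N\le2\,\mathsf{opt}$.

For any simple instance, $H$ contains a cover with at least $\max\{c_1,g/2\}\ge(c_1+g)/3$ components. Thus
$$|I|\le\mathsf{opt}+\tfrac13(1+\varepsilon)N\le\left(\tfrac53+\varepsilon\right)\mathsf{opt}.$$

For proper type, $H$ contains a cover with at least $(c_1+g)/2$ components. Thus
$$|I|\le\tfrac32(N-c^*)+\tfrac12\varepsilon N\le\left(\tfrac32+\varepsilon\right)\mathsf{opt}.$$

For Steiner Forest type, every part has at least two nodes. So a component of $I^*$ with at most three nodes is a single part, and by Step 3 it is counted by $\kappa$. Every other component has at least three edges, so $c^*-\kappa\le\mathsf{opt}/3$. By Lemma 4.2,
$$|I|\le N-\kappa+3|Z|\le\tfrac43\mathsf{opt}+6\delta N\le\left(\tfrac43+\varepsilon\right)\mathsf{opt}.$$

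This proves Theorem 1.3.
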